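# Fast Rates for Projection-Free Bandit Convex Optimization under an Active Strongly Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing linear-optimization algorithms for bandit convex optimization have regret $O(T^{3/4})$ whether or not the feasible set is strongly convex. We show that curvature improves this rate when the constraint is *active*: for every $t$, enlarging the set would lower the best total loss of the first $t$ rounds by at least $\mu t$. Consider an $\alpha$-strongly convex set in $\mathbb R^d$ with a bounded ratio of outer to inner radius, and bounded Lipschitz convex losses. Given $\mu$, our algorithm uses one linear optimization per round and has regret $O((dT)^{2/3}(\alpha\mu)^{-1/3})$, with high probability against adaptive adversaries. For fixed $\alpha$ and $\mu$, the regret falls to $O(d\sqrt T)$ if the losses are quadratic, or if both the losses and the set are smooth. It falls to $O(d\log T)$ with two-point feedback. In explicit high-dimensional ranges of the parameters, we prove that the Lipschitz and smooth one-point rates are minimax optimal in all of $d,T,\alpha,\mu$, regardless of computation. Two further results hold in expectation against oblivious adversaries: the $T^{2/3}$ rate needs no knowledge of $\mu$, and a sampling-based method attains $\widetilde O(d\sqrt T)$ for smooth losses without smoothness of the set.

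**Keywords:** Projection-Free · Bandit Convex Optimization · Strongly Convex Sets · Minimax Regret

## 1 Introduction

In bandit convex optimization (BCO), a learner repeatedly picks a point $x_t$ from a convex set $\mathcal K\subset\mathbb R^d$ and observes only the value $f_t(x_t)$ of a convex loss. Its performance is measured by

$$\mathrm{Regret}(T)=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$

We call the learner projection-free if it accesses $\mathcal K$ through linear optimization. Chen et al. [8] obtained regret $O(T^{4/5})$ in this model, and Garber and Kretzu [11] reached $O(T^{3/4})$ by grouping rounds into blocks. Zhang et al. [29] then showed that, over strongly convex sets, blocking is unnecessary and $O(T^{3/4})$ holds with high probability.

In that result, curvature speeds up an inner solver but leaves the exponent unchanged. Offline, curvature does much more: the Frank–Wolfe method converges linearly on a strongly convex set if the objective is smooth and its gradient stays away from zero [19]. This raises the question of whether an active curved constraint can also compensate for bandit feedback, and by how much.

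We show that the product $\sigma=\alpha\mu$ of the curvature and the activity margin (Definition 2) plays the role of a strong convexity parameter. No loss has to be strongly convex. The table lists the rates of our algorithm when the margin holds.

| Feedback and losses | Strongly convex set | Regret | Matching lower bound (small $\mu$) |
|---|---|---|---|
| One point, Lipschitz | any | $(dT)^{2/3}\sigma^{-1/3}$ | $d^2\sigma^{-4}\lesssim T\lesssim\sigma^2d^{7/2}$ |
| One point, smooth | smooth | $\sqrt{(d^2+1/\mu)T/\sigma}$ | $\sigma\gtrsim d^{-1/2}$, $T\gtrsim d^2\sigma^{-3}$ |
| One point, quadratic | any | $d\sqrt{T/\sigma}$ | not claimed |
| Two points, Lipschitz | any | $(d/\sigma)\log T$ | not claimed |

For fixed $\alpha$ and $\mu$, the $d\sqrt T$ rate improves by a factor $\sqrt d$ on the best general BCO bound known to us [4], which is not projection-free.

The main difficulty is that the margin concerns the cumulative loss, whereas the learner estimates gradients of different losses at different points. Those gradients can sum to zero even when the margin is large. Our key observation is that, whenever they do, linearization has overestimated the regret by enough to pay for all regularization used so far.

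## 2 Related Work

### 2.1 Projection-Free Online Learning and Curvature

With gradient feedback, $T^{3/4}$ is the optimal dimension-free regret for one linear optimization per round over general sets [28]. Over strongly convex sets, Wan and Zhang [27] obtained $O(T^{2/3})$ and Mhammedi [22] obtained $\widetilde O(\sqrt T)$.

Huang et al. [15] proved logarithmic regret for linear losses whose partial sums grow linearly. Applied to linearized convex losses, their condition depends on the learner's own trajectory. Tsuchiya and Ito [26] obtained fast rates for convex losses in stochastic and corrupted environments. Both works observe gradients.

Our update uses the fact that regularizing by the squared gauge of $\mathcal K$ costs one linear optimization [1]. Its linear correction term is in the spirit of the biases of Abernethy and Rakhlin [2].

### 2.2 Bandit Convex Optimization

The one-point estimator of Flaxman et al. [9] gives regret $O(\sqrt d\,T^{3/4})$. Strongly convex *losses* permit $T^{2/3}$ with one point and $\log T$ with two [3]. Adding smoothness gives $\widetilde O(\sqrt T)$ with one point [13], and Ito [16] obtained $\widetilde O(d\sqrt T)$ for interior minimizers. For *linear* losses, curved sets are known to improve the dependence on $d$ [7, 18, 21].

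For general convex losses, second-order methods [10, 4, 14] give $\widetilde O(\sqrt T)$ using other forms of access to $\mathcal K$. The best such bound known to us is $\widetilde O(d^{3/2}\sqrt T)$ [4]. The methods of [10, 4] also exploit negative regret, through restarts.

Rajaraman and Han [24] showed that $\sqrt d\,T^{3/4}$ is essentially optimal on the ball for $d^2\lesssim T\lesssim d^{10/3}$. Our hard instances adapt their idea of hiding the signal in a tube around a random subspace. We give a self-contained analysis.

## 3 Main Results

We first fix the setting, then describe the algorithm and its guarantees. The proofs are in the supplementary material after the references.

### 3.1 Preliminaries

Let $d\ge2$, let $\|\cdot\|$ be the Euclidean norm, and let $\mathcal B$ be the unit ball.

**Definition 1.** A convex set $\mathcal K$ is $\alpha$-strongly convex if, for all $x,y\in\mathcal K$ and $\lambda\in[0,1]$, it contains the ball of radius $\frac\alpha2\lambda(1-\lambda)\|x-y\|^2$ around $\lambda x+(1-\lambda)y$.

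We rescale the domain and the losses to unit size.

**Assumption 1.** $\mathcal K$ is compact and $\alpha$-strongly convex with $\alpha\in(0,1]$, and $r\mathcal B\subseteq\mathcal K\subseteq\mathcal B$. The learner knows $\alpha$ and $r$.

**Assumption 2.** Each $f_t:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz, and $|f_t|\le1$ on $\mathcal K$.

All queries lie in $\mathcal K$. Unless the adversary is called oblivious, $f_t$ may depend on all earlier rounds. We write $\mathbb E_t$ for expectation given those rounds and $f_t$. A loss is *smooth* if its gradient is 1-Lipschitz. The set is *smooth* if it is a union of balls of radius $r$. The letter $C$ denotes constants that depend only on $r$.

**Definition 2.** Let $F_t=\sum_{s\le t}f_s$ and

$$\Gamma_t=\min_{\mathcal K}F_t-\min_{2\mathcal B}F_t\ge0,\qquad \Gamma_0=0.$$

The constraint is *active with margin* $\mu\in(0,1]$ if $\Gamma_t\ge\mu t$ for all $t\le T$.

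The margin holds if some unit vector $e$, possibly unknown, satisfies $f_t(x+e)\le f_t(x)-\mu$ for all $t$ and $x\in\mathcal K$. This is the situation when more of a resource always helps. For smooth losses, a gradient of $F_t$ with norm at least $\mu_0t$ at the constrained minimizer gives $\Gamma_t\ge\mu_0^2t/2$, by one gradient step. In general, the best decision may move over time and individual losses may have interior minima.

**Lemma 1** ([9]). Let $\tilde f(x)$ be the average of $f$ over $x+\delta\mathcal B$, and let $w$ be uniform on the unit sphere. Then $\nabla\tilde f(x)=\frac d\delta\mathbb E[f(x+\delta w)w]$.

### 3.2 The Proposed Algorithm

Put $\beta=2/\alpha$ and $h(\theta)=\max_{x\in\mathcal K}\langle\theta,x\rangle$, and let $v(\theta)$ be a maximizer. The algorithm calls a *probe*, which chooses the query and returns a gradient estimate. Each probe has two parameters $(k,D)$.

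> **Algorithm 1. Bandit Scaled Leader**
>
> **Input:** a probe, and nonincreasing weights $\nu_t\in(0,1]$ that may depend on the past.
>
> **For** $t=1,\dots,T$:
> 1. Set $\theta_t=-\sum_{s<t}g_s-\nu_t\sum_{s<t}n_s$ and $A_t=\beta D+\nu_tt$.
> 2. Set $e_t=\theta_t/\|\theta_t\|$ (any unit vector if $\theta_t=0$) and compute $v_t=v(e_t)$.
> 3. Set $n_t=\theta_t/\max\{A_t,h(\theta_t)\}$ and $y_t=h(n_t)v_t$.
> 4. Run the probe at $y_t$ with accuracy $\varepsilon_t=(\beta D/A_t)^{1/(k+1)}$. It plays $x_t$ and returns $g_t$.

A round takes one linear optimization and $O(d)$ further operations. Call round $t$ *interior* if $h(\theta_t)<A_t$. In every other round, $y_t=v_t$ lies on the boundary.

In the probes below we omit the index $t$. The bit $j\in\{0,1\}$ is uniform, and $w$ is uniform on the unit sphere unless stated otherwise.

**(L) Lipschitz losses**, $(k,D)=(2,d^2)$. Play $x=(1-\varepsilon)y+r\varepsilon w$ and return $g=\frac d{r\varepsilon}f(x)w$.

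**(S) Smooth losses on a smooth set**, $(k,D)=(1,d^2+1/\nu)$, for constant $\nu$. Let

$$y'=y-\tfrac{r\varepsilon}4e,\qquad \delta=\tfrac r2\sqrt\varepsilon,\qquad s=\tfrac r8(\nu+\varepsilon),\qquad p=\tfrac{\varepsilon}{2(\nu+\varepsilon)}.$$

- With probability $1-p$, draw $w$ from the unit sphere of $e^\perp$, play $x=y'+\delta w$, and return $g=\frac{d-1}{(1-p)\delta}f(x)w$.
- Otherwise, draw $w$ from the unit ball of $e^\perp$, play $x=y'+\delta w-jse$, and return $g=\frac{2(1-2j)}{ps}f(x)e$.

**(Q) Losses that are quadratic on $\mathcal K$**, $(k,D)=(1,d^2)$. With probability $1-\varepsilon$, play $y$ and return $0$. Otherwise, play $x=(jy+rw)/2$ and return $g=\frac{4d(3j-1)}{r\varepsilon}f(x)w$.

**(T) Two-point feedback**, $(k,D)=(0,d)$. Play $x^\pm=(1-\varepsilon)y\pm r\varepsilon w$ and return $g=\frac d{2r\varepsilon}(f(x^+)-f(x^-))w$. Here $f_t(x_t)$ stands for the average of the two losses.

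### 3.3 Theoretical Guarantees

The first lemma links the margin to the gradients seen along the trajectory. It applies to any algorithm.

**Lemma 2.** Let $\ell_t$ be affine with $\ell_t\le f_t$ on $2\mathcal B$, and let $x_n^+$ minimize $F_n$ over $2\mathcal B$. For all $x\in\mathcal K$ and $0\le n\le T$,

$$\sum_{t=1}^T\big(f_t(x)-\ell_t(x)\big)\ \ge\ \Gamma_n-\Big\langle\sum_{t\le n}\nabla\ell_t,\ x-x_n^+\Big\rangle .$$

The second shows that regularization is paid for only in interior rounds, and that the update produces a negative quadratic term.

**Lemma 3.** Under Assumption 1, let $\mathcal I$ be the set of interior rounds and let $\phi_t(x)=1-\langle n_t,x\rangle$. For all $x\in\mathcal K$, we have $\phi_t(x)\ge\|x-y_t\|^2/(2\beta)$ and

$$\sum_{t=1}^T\langle g_t,y_t-x\rangle+\nu_{T+1}\sum_{t=1}^T\phi_t(x)\le\beta D+\frac32\sum_{t\in\mathcal I}\nu_t+\sum_{t=1}^T\Big(\frac{\beta\|g_t\|^2}{A_t}+C\varepsilon_t\Big).$$

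**Lemma 4.** Under Assumptions 1 and 2, each probe plays in $\mathcal K$ in its stated setting. Let $V_t=D\varepsilon_t^{-k}$ and $\bar g_t=\mathbb E_tg_t$. Then

$$\mathbb E_t\|g_t\|^2\le CV_t,\qquad \|g_t\|\le CV_t,\qquad \mathbb E_t\big(f_t(x_t)-f_t(y_t)\big)^2\le C\varepsilon_t .$$

Moreover, there is $b_t\in[0,\nu_t/2]$, equal to zero except for (S), such that

$$\ell_t(x):=\mathbb E_tf_t(x_t)-C\varepsilon_t+\langle\bar g_t+b_te_t,x-y_t\rangle\le f_t(x)\quad\text{on }2\mathcal B. \tag{1}$$

These lemmas give a bound that is valid for every loss sequence.

**Theorem 1.** Under Assumptions 1 and 2, fix any $\mu\in(0,1]$ and run Algorithm 1 with $\nu_t=r\mu/11$ and a probe whose setting applies. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$,

$$\mathrm{Regret}(T)\le C\,\mathcal R_T\Big(1+\ln\frac1\gamma\Big)+\max_{0\le t\le T}(\mu t-\Gamma_t),$$

where $\mathcal R_T$ equals

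$$\Big(\frac{d^2T^2}{\alpha\mu}\Big)^{1/3}\text{ for (L)},\quad \sqrt{\frac{(d^2+1/\mu)T}{\alpha\mu}}\text{ for (S)},\quad d\sqrt{\frac T{\alpha\mu}}\text{ for (Q)},\quad \frac{d\,(1+\ln T)}{\alpha\mu}\text{ for (T)}.$$

*Remark 1.* The last term vanishes when the margin is $\mu$, and a violation of the margin costs only its size. Since $\Gamma_t\ge0$, probe (L) with $\mu=\min\{1,(d^2/\alpha T)^{1/4}\}$ gives $O(\alpha^{-1/4}\sqrt d\,T^{3/4})$ with no margin assumption. This recovers the rate of [29], again with no factor $\log T$, and now against adaptive adversaries.

Next we show that no algorithm does better.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,1]$, $\mu\in(0,c]$ and $\sigma=\alpha\mu$. There is a smooth set satisfying Assumption 1 with $r=1/2$ on which every one-point algorithm suffers the following, for some oblivious sequence that satisfies Assumption 2 and has margin $\mu$.

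(a) If $d^2/(c\sigma^4)\le T\le c\sigma^2d^{7/2}$, then $\mathbb E\,\mathrm{Regret}(T)\ge c\,(d^2T^2/\sigma)^{1/3}$.

(b) If $\sigma\ge1/(c\sqrt d)$ and $T\ge d^2/(c\sigma^3)$, then $\mathbb E\,\mathrm{Regret}(T)\ge c\,d\sqrt{T/\sigma}$, with smooth losses.

*Remark 2.* Both bounds match Theorem 1 up to constants. Moreover, for $d^2/c^5\le T\le c^{1/3}d^3$, the minimax regret for Lipschitz losses, in the worst case over sets with $r=1/2$, is

$$\Theta\Big(\min\big\{\sqrt d\,T^{3/4},\ (dT)^{2/3}(\alpha\mu)^{-1/3}\big\}\Big)\qquad\text{for all }\alpha\le1,\ \mu\le c.$$

The upper bounds are [9] and Theorem 1. For the lower bound, if $\alpha\mu<(d^2/cT)^{1/4}$, increase $\alpha$ and $\mu$ until equality holds. This only shrinks the class of problems, and then (a) applies. So in this range neither curvature nor the margin helps without the other.

The margin need not be known.

**Theorem 3.** Under Assumptions 1 and 2, let the adversary be oblivious. Run Algorithm 1 with probe (L) and $\nu_t=(1+I_{t-1}/\Xi)^{-3/4}$, where $\Xi=(\beta d^2T^2)^{1/3}$ and $I_t$ counts the interior rounds up to $t$. Then $\mathbb E\,\mathrm{Regret}(T)\le C\alpha^{-1/4}\sqrt d\,T^{3/4}$. If the sequence has margin $\mu$, then also

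$$\mathbb E\,\mathrm{Regret}(T)\le C\Big(\frac{d^2T^2}{\alpha\mu}\Big)^{1/3}+\frac{Cd^2}{\mu^5}.$$

Finally, smoothness of the set can be dropped if the learner may compute moments of log-concave distributions on $\mathcal K$. We make no claim of one linear optimization per round for this method.

**Theorem 4.** Under Assumptions 1 and 2, suppose the losses are smooth, oblivious, and have a known margin $\mu$. Then a one-point algorithm achieves $\mathbb E\,\mathrm{Regret}(T)\le C'd\sqrt T\ln^{C_0}(3dT)$. Here $C_0$ is absolute and $C'$ depends only on $r,\alpha,\mu$.

## 4 Conclusion

An active strongly convex constraint gives bandit convex optimization the rates usually associated with strongly convex losses. One linear optimization per round attains them, and in the ranges of Theorem 2 no method does better. We have not determined the Lipschitz rate beyond those ranges. For fixed $\alpha,\mu$ and $T\gg d^5$, the general bound of [4] is smaller than ours. It also remains open whether one linear optimization per round gives $O(d\sqrt T)$ for all smooth losses on sets with corners.

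# Supplementary Material

Throughout, $x^*$ minimizes $F_T$ over $\mathcal K$. We write $m_t=g_t-\bar g_t$, $G_n=\sum_{t\le n}g_t$ and $M_n=\sum_{t\le n}m_t$. In Algorithm 1 we have $h(n_t)\le1$, $\|n_t\|\le1/r$, $V_t\ge1$ and $\beta V_t/A_t=\varepsilon_t\le1$.

## A Proofs of the Lemmas

**Proof of Lemma 2.** Each $f_t-\ell_t$ is nonnegative at $x$ and at $x_n^+$. The left side is therefore at least

$$\sum_{t\le n}\big[(f_t-\ell_t)(x)-(f_t-\ell_t)(x_n^+)\big].$$

It remains to use $F_n(x)-F_n(x_n^+)\ge\Gamma_n$. ∎

**Proof of Lemma 3.** Apply Definition 1 to $x$ and $v(\theta)$, maximize $\langle\theta,\cdot\rangle$ over the resulting ball, divide by $\lambda$, and let $\lambda\to0$. This gives

$$\langle\theta,v(\theta)-x\rangle\ge\tfrac\alpha2\|\theta\|\,\|v(\theta)-x\|^2\qquad(x\in\mathcal K). \tag{2}$$

Adding (2) for $\theta$ and $\theta'$ yields $\min\{\|\theta\|,\|\theta'\|\}\,\|v(\theta)-v(\theta')\|\le\|\theta-\theta'\|/\alpha$. Hence $h(\theta)v(\theta)$ is $(1+1/\alpha)$-Lipschitz. It is a subgradient of $Q=h^2/2$, and so it is the gradient. Thus

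$$Q(\theta+z)\le Q(\theta)+\langle h(\theta)v(\theta),z\rangle+\tfrac\beta2\|z\|^2. \tag{3}$$

For $x\in\mathcal K$ and any $z$,

$$\langle n_t+z,x\rangle\le h(n_t+z)\le\tfrac12+Q(n_t+z)\le1+\langle y_t,z\rangle+\tfrac\beta2\|z\|^2.$$

Taking $z=(x-y_t)/\beta$ proves the bound on $\phi_t$.

Now define

$$\Psi(\theta,A)=\min_{a\ge A}\Big\{\frac{Q(\theta)}a+\frac a2\Big\}\ge h(\theta),\qquad P_t=\Psi(\theta_t,A_t)+\nu_t(t-1).$$

The minimum is attained at $a=\max\{A,h(\theta)\}$. The function $\Psi$ is nondecreasing in $A$, and is a nondecreasing 1-Lipschitz function of $h(\theta)$. Since $h(\sum_{s\le t}n_s)\le t$, replacing $\nu_{t+1}$ by $\nu=\nu_t$ in the definition of $P_{t+1}$ cannot decrease it. With $a=\max\{A_t,h(\theta_t)\}$, this gives

$$P_{t+1}\le\Psi\big((a+\nu)n_t-(g_t+2\nu n_t),\,A_t+\nu\big)+\nu t.$$

Evaluate the minimum at $a+\nu$, apply (3), and use $\langle y_t,n_t\rangle=h(n_t)^2$. We obtain

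$$P_{t+1}-P_t\le-\langle g_t,y_t\rangle+\frac{3\nu}2\big(1-h(n_t)^2\big)+\frac{\beta\|g_t+2\nu n_t\|^2}{2A_t}.$$

The middle term vanishes for $t\notin\mathcal I$. The last term is at most $\beta\|g_t\|^2/A_t+C\varepsilon_t$. Sum over $t$, and use $P_1=A_1/2\le\beta D$ and $P_{T+1}\ge-\langle G_T,x\rangle+\nu_{T+1}\sum_t\phi_t(x)$. ∎

**Proof of Lemma 4.** *Feasibility.* Probes (L), (Q) and (T) play convex combinations of $y$ and points of $r\mathcal B$.

For (S), a ball of radius $r$ in $\mathcal K$ that contains $v$ must be centered at $v-re$. Combining this ball with $r\mathcal B$ shows that $\mathcal K$ contains the ball of radius $r$ around $y-h(n)re$. A query has the form $y-qe+\delta w$ with $\delta^2/r\le q\le r/2$. Its squared distance to that center is at most $(r-q)^2+\delta^2\le r^2$.

*Moments.* The bounds on $g$ follow from $|f|\le1$ for (L), (Q) and (S). For (S), use $ps=r\varepsilon/16$ and $s\ge r\nu/8$. For (T), Lipschitz continuity gives $\|g\|\le d$, and $\mathbb E\|g\|^2\le Cd$ is the second-moment bound of Shamir [25]. The third bound holds because $\mathbb E\|x-y\|^2\le C\varepsilon$ for every probe.

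*The minorant.* Suppose that $\tilde f$ is convex and 1-Lipschitz, and that

$$f\le\tilde f\le f+C\varepsilon,\qquad \|y'-y\|\le\varepsilon,\qquad \mathbb Ef(x)\le f(y')+C\varepsilon .$$

The tangent inequality for $\tilde f$ at $y'$ then gives (1), with any subgradient of $\tilde f$ at $y'$ as the slope.

For (L) and (T), take $y'=(1-\varepsilon)y$ and the function $\tilde f$ of Lemma 1 with radius $r\varepsilon$.

For (Q), take $\tilde f=f$ and $y'=y$. Lemma 1 gives $\bar g=2\nabla f(y/2)-\nabla f(0)=\lim_{\lambda\uparrow1}\nabla f(\lambda y)$, which is a subgradient at $y$.

For (S), let $\tilde f$ average $f$ over the ball of radius $\delta$ in $e^\perp$. Smoothness gives $f\le\tilde f\le f+\delta^2/2$ and $\mathbb Ef(x)\le f(y')+\delta^2/2+ps$. By Lemma 1 in $e^\perp$, the vectors $\bar g$ and $\nabla\tilde f(y')$ agree on $e^\perp$. Also $\langle\bar g,e\rangle=(\tilde f(y')-\tilde f(y'-se))/s$. Hence $\nabla\tilde f(y')=\bar g+b'e$ with $0\le b'\le s/2$. Take $b=\min\{b',\nu/2\}$. Then $b'-b\le\varepsilon$, which changes the affine function by at most $3\varepsilon$ on $2\mathcal B$. ∎

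## B Proof of Theorem 1

**Step 1: decomposition.** This step holds for any weights $\nu_t$. Let $S=\sum_t(f_t-\ell_t)(x^*)\ge0$. By (1),

$$\mathrm{Regret}(T)=\sum_t\Big[f_t(x_t)-\mathbb E_tf_t(x_t)+C\varepsilon_t+\langle g_t-m_t+b_te_t,\,y_t-x^*\rangle\Big]-S. \tag{4}$$

Round 1 is interior, so there is a last interior round $\tau$. Since $\|\theta_\tau\|\le A_\tau/r$, we have $\|G_{\tau-1}\|\le(\beta D+2\nu_\tau\tau)/r$. Lemma 2 with $n=\tau-1$ gives

$$S\ge\Gamma_{\tau-1}-\frac{3(\beta D+2\nu_\tau\tau)}r-3\|M_{\tau-1}\|-3\sum_{t<\tau}b_t. \tag{5}$$

**Step 2: concentration.** Now let $\nu=r\mu/11$, $B=\sum_t\varepsilon_t$ and $L=1+\ln(1/\gamma)$. Summing $\varepsilon_t\le(\beta D/\nu t)^{1/(k+1)}$ shows that $B\le C\mathcal R_T$.

If $\nu T<\beta D$, then $B\ge T/2$ and the claim is trivial. Otherwise $\beta V_t\le A_T\varepsilon_T\le2\nu T\varepsilon_T\le2\nu B$. In particular, $V_t\le B$ and $\beta D\le2B$.

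For adapted variables $X_t\le\lambda$, the bound $\exp(x)\le1+x+x^2$ for $x\le1$ and Ville's inequality give, with probability $1-\gamma/4$,

$$\sum_{t\le n}X_t\le\sum_{t\le n}\Big(\mathbb E_tX_t+\frac{\mathbb E_tX_t^2}\lambda\Big)+\lambda\ln\frac4\gamma\qquad\text{for all }n\le T. \tag{6}$$

Apply (6) to $f_t(x_t)-\mathbb E_tf_t(x_t)\le2$, and to $\beta\|g_t\|^2/A_t\in[0,CB]$. By Lemma 4, both sums are at most $CBL$. The same bound follows for $\sum_t\beta\|m_t\|^2/A_t$.

We next claim that, for any predictable $p_t\in\mathcal B$ and outside a further event of probability $\gamma/4$,

$$\sum_{t\le n}\Big(\langle m_t,x-p_t\rangle-\frac\nu{4\beta}\|x-p_t\|^2\Big)\le CBL\qquad\text{for all }x\in\mathcal B,\ n\le T. \tag{7}$$

Call the summand $q_t(x)$. Following the auxiliary-iterate device of [23], let $z_t$ be projected gradient ascent for $(q_t)$ on $\mathcal B$, with $z_1=0$ and steps $2\beta/A_t$. It is used only in the analysis. With $A_0=\beta D$, strong concavity gives

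$$q_t(x)-q_t(z_t)\le\frac{A_{t-1}\|z_t-x\|^2-A_t\|z_{t+1}-x\|^2}{4\beta}+\frac\beta{A_t}(\|m_t\|+1)^2.$$

The right sides sum to at most $CBL$.

The variable $X_t=\langle m_t,z_t-p_t\rangle$ is conditionally centered and at most $CB$. It satisfies $\mathbb E_tX_t^2\le C(\nu B/\beta)\|z_t-p_t\|^2$. So (6), with $\lambda$ a large constant times $B$, gives $\sum_{t\le n}q_t(z_t)\le CBL$. This proves (7).

Use (7) with $p_t=y_t$, together with the bound on $\phi_t$, and then with $p_t=0$. With overall probability at least $1-\gamma$,

$$\sum_t\langle m_t,x^*-y_t\rangle\le\frac\nu2\sum_t\phi_t(x^*)+CBL,\qquad \|M_n\|\le\frac{\nu n}8+CBL\quad(n\le T).$$

**Step 3: conclusion.** For $t\notin\mathcal I$ we have $\langle e_t,y_t-x^*\rangle=h(e_t)\phi_t(x^*)\le\phi_t(x^*)$. So in every round

$$b_t\langle e_t,y_t-x^*\rangle\le\tfrac\nu2\phi_t(x^*)+\nu\mathbf 1\{t\in\mathcal I\}.$$

Insert these bounds and Lemma 3 into (4). The terms in $\phi_t$ cancel and $|\mathcal I|\le\tau$, so $\mathrm{Regret}(T)\le CBL+\frac52\nu\tau-S$. By (5),

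$$\mathrm{Regret}(T)\le CBL+\Big(\frac52+\frac6r+\frac38+\frac32\Big)\nu\tau-\Gamma_{\tau-1}\le CBL+\mu\tau-\Gamma_{\tau-1}.$$

Since $\mu\le1\le B$, the theorem follows. ∎

## C Proof of Theorem 2

All constants in this section are absolute, and $c$ is chosen last. Let $k=2$ in case (a) and $k=1$ in case (b). Put

$$m=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad \epsilon=\Big(\frac{d^2}{\sigma T}\Big)^{\frac1{k+1}},\quad \rho=\sqrt{\epsilon/\sigma},\quad \delta=16\epsilon^{k/2},\quad \chi=\rho^2/\delta^2 .$$

The hypotheses force $d\to\infty$ as $c\to0$, and they imply

$$\rho^2\le c^{1/3},\qquad \delta/\rho\le16\sqrt c,\qquad \chi\le c^{1/3}\sqrt d,\qquad T\epsilon^2=256d^2\chi. \tag{8}$$

**The set.** Write $x=(y,z)$, where $z$ is the last coordinate and $e$ is its unit vector. Let $a,b\in\mathbb R^m$ be the first two blocks of $y$. With $\varrho=1/\alpha-1/2$, define

$$\mathcal K=\tfrac12\mathcal B+\big(\tfrac12\mathcal B\cap\varrho(\mathcal B-e)\big).$$

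This set is smooth and lies between $\frac12\mathcal B$ and $\mathcal B$. A ball of radius $\varrho$ is $1/\varrho$-strongly convex, and intersections preserve strong convexity. Reciprocal moduli add under Minkowski sums, by Cauchy–Schwarz. So $\mathcal K$ is $\alpha$-strongly convex.

The set lies in the ball of radius $1/\alpha$ around $-\varrho e$. It contains the upper boundary of that ball over $\|y\|\le1/3$. Consequently:

- every point of $\mathcal K$ has $z\le\frac12-\frac\alpha2\|y\|^2$;
- above each $y$ with $\|y\|\le1/3$, some point of $\mathcal K$ has $z\ge\frac12-\frac\alpha2(\|y\|^2+\|y\|^4)$.

**The losses.** Draw the following independently:

- an $m\times m$ matrix $W$ with i.i.d. $N(0,1/m)$ entries, conditioned on $\|W\|_{\rm op}\le3$, an event of probability at least $1/2$;
- a vector $u$ in the unit ball of $\mathbb R^m$ with density $q(u)\propto(1-\|u\|^2)^m$;
- offsets $\zeta_t$ with density $\varphi(s)=2\cos^2(\pi s)$ on $[-\frac12,\frac12]$, whose Fisher information is $J=4\pi^2$.

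Since $1-\|u\|^2\sim\mathrm{Beta}(m+1,m/2)$, we have $\mathbb E\|\nabla\ln q\|^2\le4m^2\,\mathbb E(1-\|u\|^2)^{-2}\le12m^2$.

Let $\Lambda(p,s)=\max\{p,s\}+\frac14(1-|p-s|)_+^2$. This function is convex and smooth, and its partial derivatives are nonnegative with sum 1. Set $f_t=f+\zeta_t$, where

$$f(x)=-\mu z+\epsilon\,\Lambda\Big(\sqrt{1+\|b-Wa\|^2/\delta^2},\ \ 3-\langle u,a\rangle/\rho\Big).$$

Then $f$ is convex and $(\mu+4\epsilon/\delta)$-Lipschitz, its gradient is $22\epsilon/\delta^2$-Lipschitz, and $f(0)=3\epsilon$. So Assumption 2 holds, and the losses are smooth when $k=1$. The margin is $\mu$, because $f(x+e)=f(x)-\mu$.

**Step 1: low regret requires estimating $u$.** Let $H=I+W^\top W$, so that $I\preceq H\preceq10I$, and let $\omega=u^\top H^{-1}u\in[0,1]$. Put $\Phi=(f+\mu/2)/\epsilon$. On $\mathcal K$ we have $\Phi\ge\|y\|^2/(2\rho^2)+\Lambda$, where $\Lambda\ge1$ denotes the value appearing in $f$.

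Let $x^\circ$ be the top point of $\mathcal K$ with $a=\rho H^{-1}u$, $b=Wa$, and any remaining coordinate of $y$ equal to zero. There $\|y\|^2=\rho^2\omega$ and $\Lambda=3-\omega$. Hence $\Phi(x^\circ)\le3-\omega/2+\rho^2/2$.

Let $\Delta(x)=\Phi(x)-\Phi(x^\circ)$, and let $\hat u(x)$ be the projection of $Ha/\rho$ onto the unit ball. We claim that on $\mathcal K$

$$\Delta(x)\ge\frac{\|a\|^2}{2\rho^2}-3,\qquad \Delta(x)\ge\frac{\|\hat u(x)-u\|^2}{20}-\frac{36\delta}\rho-\frac{\rho^2}2. \tag{9}$$

The first bound is immediate, and so is the second when $\Phi(x)\ge4$. If $\Phi(x)<4$, then $\|b-Wa\|\le4\delta$ and $\|a\|\le3\rho$, so $\|b\|^2\ge\|Wa\|^2-72\rho\delta$. Using $\Lambda\ge3-\langle u,a\rangle/\rho$ and completing the square,

$$\Phi(x)\ge3-\frac\omega2+\frac12\Big(\frac{Ha}\rho-u\Big)^{\!\top}H^{-1}\Big(\frac{Ha}\rho-u\Big)-\frac{36\delta}\rho .$$

This proves (9).

It suffices to bound the average regret of each deterministic algorithm. That regret is at least $\epsilon\sum_t\mathbb E\Delta(x_t)$. We may assume that $\sum_t\mathbb E\Delta(x_t)\le T$, since otherwise we are done. Then (9) gives

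$$\sum_t\mathbb E\|a_t\|^2\le8\rho^2T. \tag{10}$$

**Step 2: little is learned about $W$.** The observations $Y=(Y_1,\dots,Y_T)$ have likelihood $\mathcal L=\prod_t\varphi(Y_t-f(x_t))$, where $x_t$ is a function of $Y_{<t}$. The score in either parameter is the martingale $\sum_t\xi_t\nabla f(x_t)$, with the gradient taken in that parameter. Here the $\xi_t=-\varphi'(\zeta_t)/\varphi(\zeta_t)$ are independent, centered, and have variance $J$.

A Gaussian with covariance $I/m$, conditioned on a convex set, satisfies $\mathrm{Ent}(F^2)\le\frac2m\mathbb E\|\nabla F\|^2$ for Lipschitz $F$ [6]. Apply this to $F=\sqrt{\mathcal L}$ as a function of $W$, and integrate over $Y$ and $u$. Since $\|\nabla_Wf(x)\|\le\epsilon\|a\|/\delta$, (8) and (10) bound the mutual information by

$$I(W;Y\mid u)\le\frac J{2m}\cdot\frac{\epsilon^2}{\delta^2}\cdot8\rho^2T\le Cd\chi^2\le Cc^{2/3}m^2. \tag{11}$$

**Step 3: the tube is found in few directions.** Let $\delta_t=\delta(4+\|a_t\|/\rho)$. Call round $t$ *near* if $\|b_t-Wa_t\|\le\delta_t$. In any other round, the first argument of $\Lambda$ exceeds the second by more than 1, so $\nabla_uf(x_t)=0$. In every round, $\nabla_uf(x_t)$ is a multiple of $a_t$ with coefficient at most $\epsilon/\rho$ in absolute value.

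For the analysis, we build subspaces $U_0=\{0\}\subseteq U_1\subseteq\cdots$ using independent uniform variables $\iota_t\in[0,1]$. Call round $t$ *eligible* if it is near and $\mathrm{dist}(a_t,U_{t-1})\ge10\delta_t$. An eligible round is *selected* if $\iota_t\le\pi_t:=\epsilon^2\|a_t\|^2/\rho^2$, and we note that $\pi_t\le1$. Let $U_t$ be the span of the vectors $a_s$ selected up to time $t$, and let $N=\dim U_T$.

Fix $Y$, and suppose for the moment that $W$ is an independent unconditioned Gaussian. Fix a set of rounds whose vectors satisfy the successive distance conditions. Given $W$ on the span of the earlier vectors in this set, $Wa_t$ is Gaussian with covariance at least $100\delta_t^2I/m$. Bounding its density, round $t$ is near with conditional probability at most $(\exp(1/2)/10)^m\le\exp(-m)$.

Conditioning on $\|W\|_{\rm op}\le3$ costs a factor of 2 overall. Summing over the possible selected sets, with $W$ and $\iota$ drawn from their priors, gives

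$$\mathbb E\exp(mN/2)\le2\prod_t\big(1+\pi_t\exp(-m/2)\big).$$

Now return to the true joint law. Apply the variational inequality for relative entropy given $(Y,u)$, and take expectations. With (10), this gives

$$\tfrac m2\,\mathbb EN\le I(W;Y\mid u)+\ln2+8T\epsilon^2\exp(-m/2).$$

By (8) and (11), $\mathbb EN\le m/2$ when $c$ is small.

**Step 4: $u$ cannot be estimated in the other directions.** We use the integration by parts behind the van Trees inequality [12]. Let $\Pi_t$ be the projection onto $U_t^\perp$, and let $\hat u=\hat u(x_s)$ for any $s\le T$. Given $(Y,W,\iota)$, neither $\Pi_T$ nor $\hat u$ depends on $u$. The function $q\mathcal L$ is continuously differentiable in $u$ and vanishes on the unit sphere. Therefore

$$\mathbb E\big\langle\hat u-u,\ \Pi_T\nabla_u\ln(q\mathcal L)\big\rangle=\mathbb E\,\mathrm{tr}\,\Pi_T\ge m/2.$$

Since $\Pi_T=\Pi_T\Pi_t$, and $\Pi_t$ does not depend on $\zeta_t,\zeta_{t+1},\dots$, we have

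$$\mathbb E\|\Pi_T\nabla_u\ln(q\mathcal L)\|^2\le24m^2+2J\sum_t\mathbb E\|\Pi_t\nabla_uf(x_t)\|^2 .$$

Eligible rounds contribute at most $\mathbb E\sum_{t\text{ eligible}}\pi_t=\mathbb EN\le m$ to the last sum. By (10) and (8), the remaining near rounds contribute at most

$$\frac{100\epsilon^2}{\rho^2}\sum_t\mathbb E\delta_t^2\le\frac{4800\,T\epsilon^2}\chi\le Cm^2 .$$

Cauchy–Schwarz now gives $\mathbb E\|\hat u-u\|^2\ge c_1$, where $c_1>0$ does not depend on $c$. By (8) and (9), $\mathbb E\Delta(x_s)\ge c_1/40$ for all $s$ once $c$ is small. The average regret is thus at least $c\,\epsilon T$. Some realization of $(W,u,\zeta)$ attains this bound, which proves both parts. ∎

## D Proof of Theorem 3

Assume $T\ge\beta d^2$, since otherwise both bounds are trivial. Then $\beta d^2\le\Xi\le T$. Let $X=1+I_T/\Xi$. Since $\nu_t\ge X^{-3/4}$,

$$\sum_t\varepsilon_t\le\tfrac32\,\Xi X^{1/4},\qquad \sum_{t\in\mathcal I}\nu_t=\sum_{i=0}^{I_T-1}(1+i/\Xi)^{-3/4}\le1+4\,\Xi X^{1/4}.$$

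For probe (L), $b_t=0$ and $\|g_t\|^2\le CV_t$ surely. The comparator is deterministic, so the martingale terms in (4) have mean zero. Lemma 3 gives

$$\mathbb E\,\mathrm{Regret}(T)\le\mathbb E\big[C\Xi X^{1/4}-S\big].$$

The first claim follows from $S\ge0$ and $X\le2T/\Xi$.

Now suppose the margin is $\mu$, and let $Z=\max_{0\le t\le T}(3\|M_t\|-\mu t/4)\ge0$. There are two cases.

- If $\nu_\tau>r\mu/24$, then $X\le C\mu^{-4/3}$, because $I_{\tau-1}=I_T-1$.
- Otherwise, (5) and $\tau\ge I_T=\Xi(X-1)$ give $S\ge\mu\Xi X/2-C\Xi-Z$.

In both cases, maximizing over $X$ gives $C\Xi X^{1/4}-S\le C\Xi\mu^{-1/3}+Z$.

It remains to bound $\mathbb EZ$. We have $\|m_t\|^2\le Cd^2(1+t/d^2)^{2/3}$. Let $M_n^*=\max_{t\le\min\{n,T\}}\|M_t\|$. For $n\ge d^2$, the Burkholder–Davis–Gundy inequality in Hilbert space gives $\mathbb E(M_n^*)^7\le C(d^{1/3}n^{5/6})^7$.

Set $N_j=2^jd^2\mu^{-6}$, and use $(a-b)_+\le a^7/b^6$ on each range $(N_{j-1},N_j]$. Then

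$$\mathbb EZ\le3\,\mathbb EM^*_{N_0}+C\sum_{j\ge1}\frac{\mathbb E(M^*_{N_j})^7}{(\mu N_j)^6}\le\frac{Cd^2}{\mu^5}\sum_{j\ge0}2^{-j/6}.$$

This proves the second claim. ∎

## E Proof of Theorem 4

Let $X$ have density proportional to $\exp\langle\theta,x\rangle$ on $\mathcal K$, with mean $y$ and covariance $\Sigma$. Let $\xi$ be a standard Gaussian vector. We need four facts.

1. We have $\mathbb E[h(\theta)-\langle\theta,X\rangle]\le d$ [17]. By (2), $\mathrm{tr}\,\Sigma\le\min\{1,2d/(\alpha\|\theta\|)\}$.

2. One-dimensional tail and density bounds for log-concave laws [20] give an absolute $c>0$ with two properties. If $z^\top\Sigma z\le c$, then $\ln\mathbb E\exp\langle z,X-y\rangle\le Cz^\top\Sigma z$. Also, $\Sigma^{-1/2}(\mathcal K-y)\supseteq c\mathcal B$.

3. Bizeul and Klartag [5] prove that $\mathbb EN(\xi)\le C\ln^{c_0}(3d)\,\mathbb EN(X')$ for every gauge $N$ and every log-concave $X'$ with mean zero and identity covariance. The constants are absolute, and we take $c_0\ge1$.

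4. We have $\|\Sigma^{-1/2}\|_{\rm op}\le C(d+\|\theta\|)$.

To prove fact 4, fix a unit vector $e$ with $\langle e,y\rangle\le0$, and let $s^2=e^\top\Sigma e$. The slab $|\langle e,x-y\rangle|\le2s$ has mass at least $3/4$. For $\lambda=1/(4d+4\|\theta\|)$, the map $x\mapsto(1-\lambda)x+\lambda re$ sends $\mathcal K$ into itself. It multiplies masses by at least $(1-\lambda)^d\exp(-2\lambda\|\theta\|)\ge1/2$. The slab must therefore meet its image, which forces $\lambda r\le4s$.

**The algorithm.** Assume $T\ge d^2$, since otherwise the claim is trivial. Put

$$L=\ln(3dT),\qquad \kappa=c_1L^{-c_0},\qquad \eta=\frac{c_2\kappa}{L\sqrt T},\qquad B=\frac{dL}\eta,$$

where $c_1,c_2$ are small constants depending on $r$ and $\mu$, with $\kappa^2\le\mu/2$. Let $(y_t,\Sigma_t)$ be the moments for $\theta=-\eta G_{t-1}$. Play $x_t=y_t+\kappa\Sigma_t^{1/2}\xi_t$, and set $g_t=f_t(x_t)\Sigma_t^{-1/2}\xi_t/\kappa$. If a proposed $x_t$ is outside $\mathcal K$, play the origin from then on.

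We analyze the ideal process that always queries $x_t$. By fact 2, the gauge of $\Sigma_t^{-1/2}(\mathcal K-y_t)$ is $1/c$-Lipschitz. By fact 3, its Gaussian mean is at most $CL^{c_0}$. Gaussian concentration shows that, with probability $1-T^{-5}$, all $x_t$ lie in $\mathcal K$ and all $\|\xi_t\|^2\le CdL$. Call this event $\mathcal E_1$. The ideal losses have bounded second moments, so the two processes differ by at most $C$ in expected regret.

**Linearized regret.** On $\mathcal E_1$ we have $\eta^2g_t^\top\Sigma_tg_t\le Cc_2^2d/T$. Fact 2 and telescoping give

$$\ln\frac{\int_{\mathcal K}\exp(-\eta\langle G_n,x\rangle)\,dx}{\mathrm{vol}\,\mathcal K}\le-\eta\sum_{t\le n}\langle g_t,y_t\rangle+Cd.$$

Restrict the integral to $(1-\lambda)x+\lambda\mathcal K$, with $\lambda=r/(4T)$. For all $x\in\mathcal K$ and $n\le T$, this yields

$$\sum_{t\le n}\langle g_t,y_t-x\rangle\le CB+\frac{r\|G_n\|}{2T}. \tag{12}$$

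**The noise.** Let $\tilde f_t(x)=\mathbb Ef_t(x+\kappa\Sigma_t^{1/2}\xi)$. Gaussian integration by parts gives $\bar g_t=\nabla\tilde f_t(y_t)$, which has norm at most 1. Let $n^*$ be the first $n$ with $\|G_n\|>C_1(n+B)$, or $T$ if there is none.

Let $w_t$ be predictable with $\|w_t\|\le3$. For $t\le\min\{n,n^*\}$, fact 4 bounds the conditional sub-exponential norm of $\langle m_t,w_t\rangle$ by $CC_1\eta(n+B)/\kappa$. This uses that $f_t(x_t)$ has bounded sub-Gaussian norm. If $c_2$ is small in terms of $C_1$ and $\mu$, Bernstein's martingale inequality gives, with probability $1-T^{-7}$,

$$\Big|\sum_{t\le\min\{n,n^*\}}\langle m_t,w_t\rangle\Big|\le\frac\mu4(n+B). \tag{13}$$

Let $\mathcal E$ be the part of $\mathcal E_1$ on which (13) holds for every $n$, both for $w_t=y_t$ and for $w_t=x^*-x_n^+$. The latter vector is deterministic because the adversary is oblivious. Thus $\Pr(\mathcal E)\ge1-2T^{-5}$.

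On $\mathcal E$, take $x=-rG_n/\|G_n\|$ in (12). For $n\le n^*$ this gives $r\|G_n\|/2\le C(n+B)$, with $C$ independent of $C_1$. If $C_1$ is large, the threshold is therefore never crossed on $\mathcal E$.

**Using the margin.** Let $\varepsilon_t=\kappa^2\mathrm{tr}\,\Sigma_t/2$. By smoothness,

$$\ell_t(x)=\tilde f_t(y_t)-\varepsilon_t+\langle\bar g_t,x-y_t\rangle$$

lies below $f_t$. Let $\tau$ be the last round with $\|G_{\tau-1}\|<\mu\tau/12$. Fact 1 gives

$$\sum_t\varepsilon_t\le\frac{\mu\tau}4+\sum_{t>\tau}\frac{12d}{\alpha\mu\eta t}\le\frac{\mu\tau}4+\frac{12B}{\alpha\mu}.$$

On $\mathcal E$, Lemma 2 and (13) give $\sum_t(f_t-\ell_t)(x^*)\ge\mu\tau/2-CB$. Combining these bounds with (12), on $\mathcal E$ we have

$$\sum_t\big(\mathbb E_tf_t(x_t)-f_t(x^*)\big)\le\frac{CB}{\alpha\mu}+\sum_{t\le n^*}\langle m_t,x^*-y_t\rangle .$$

The last sum has mean zero and second moment at most $C(T+B)^2$. The left side never exceeds $3T$. Taking expectations, and applying Cauchy–Schwarz on the complement of $\mathcal E$, gives $\mathbb E\,\mathrm{Regret}(T)\le CB/(\alpha\mu)$. Since $B=d\sqrt T\,L^{c_0+2}/(c_1c_2)$, the theorem follows. ∎
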